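\documentclass[twocolumn]{autart}

\usepackage{amsmath,amsfonts}

\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\Sgn}{\mathrm{Sgn}}
\newcommand{\Rr}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}

\begin{document}

\begin{frontmatter}

\title{A Lossless LMI Hierarchy to Design Multivariable Sliding Mode Controllers with Additional Relays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies sliding mode control of $\dot\sigma=Bu+f$, $\sigma\in\Rr^n$, where $B$ lies in a polytope and $f$ is bounded. The available linear matrix inequality (LMI) conditions for variable structure controllers (VSCs) and unit vector controllers (UVCs) are only sufficient. We give a hierarchy of LMIs whose first member is equivalent to the VSC condition of Coutinho et al. It yields VSCs $u=K\sgn(S\sigma)$, possibly with more than $n$ relays, and polynomial UVCs. Some member is feasible if and only if all matrices of the polytope have full row rank, which every controller requires. If a condition number of the polytope is at most $\kappa$, then order $\lceil n\kappa\rceil$ is feasible, and some stabilizing VSC has at most $(60\kappa)^{2n+3}$ relays. For $\kappa\geq28$, some over-actuated plants need order $n\kappa/112$ and $(\kappa/5)^{n-1}$ relays. Under a Euclidean input bound that dominates the disturbance, one VSC attains the optimal worst-case reaching time from all initial states within a factor $1+\varepsilon$. For the classical law $u=K\sgn(\sigma)$, we give an exact solvability condition when $n=2$ or the rows of $B$ vary independently.
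\end{abstract}

\end{frontmatter}

\section{Introduction}

Sliding mode controllers drive a sliding variable to zero in finite time in spite of bounded disturbances~\cite{utkin,gutman}. With several inputs, the main obstacle to their design is uncertainty in the input matrix, since a larger gain also amplifies the uncertain coupling between the channels.

Diagonal Lyapunov functions give a sufficient stability test for multivariable relay systems~\cite{hsu}. Coutinho, Bessa, Rodrigues and Oliveira~\cite{coutinho} turned this test into a synthesis condition in the form of linear matrix inequalities (LMIs). They treat variable structure control (VSC) of $\dot\sigma=Bu$, $B\in\mathrm{co}\{B_i\}$, and give a companion condition for unit vector control (UVC). Geromel, Hsu and Nunes~\cite{geromel} added disturbances and control bounds, and optimized the reaching time estimates. Related sufficient conditions cover super-twisting controllers~\cite{nunes} and implicit laws for square plants with entrywise uncertainty~\cite{feng}.

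Each design condition in~\cite{coutinho,geromel} requires, through its leading block, a matrix $Z$ such that
\begin{align}\label{eq:old}
B_iZ+Z^\top B_i^\top<0\quad\text{for all } i.
\end{align}
This is more than the plant demands. If every matrix of the polytope has full row rank, a classical separation argument (compare~\cite{clarke}) gives a stabilizing min--max feedback in the sense of~\cite{gutman}. That feedback, however, is defined by an optimization problem at each state. We ask whether constant gains, linear switching surfaces and off-line LMIs can cover the same plants, and at what cost.

\textbf{Contributions:}
We allow more relays than sliding variables and extend~\eqref{eq:old} to a hierarchy of LMIs. Its first member is equivalent to the condition of~\cite[Theorem~1]{coutinho}, and the hierarchy as a whole is necessary and sufficient (Theorems~\ref{thm:suff} and~\ref{thm:nec}). For plants with condition number at most $\kappa$, where $\kappa\geq28$, we determine the worst-case order, $\Theta(n\kappa)$, and the worst-case number of relays, $\kappa^{\Theta(n)}$ (Theorems~\ref{thm:nec} and~\ref{thm:low}). The lower bounds use over-actuated plants and hold whatever Lyapunov function is used, so the additional relays cannot be avoided in general. For the law of~\cite{coutinho} itself, we characterize solvability when $n=2$ or the rows of $B$ are independent (Theorem~\ref{thm:n}). Under a Euclidean input bound that dominates the disturbance, our controllers approach the best worst-case reaching time of any controller (Theorems~\ref{thm:time} and~\ref{thm:sdp}).

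Several tools are borrowed. Sums of squares (SOS) are written as LMIs as in~\cite{parrilo}. Building SOS certificates from squared kernels on the sphere is due to Reznick~\cite{reznick} and Fang and Fawzi~\cite{fang}; here the kernel produces the controller together with its certificate. Our realization by relays follows the sampling and spherical harmonics arguments for threshold networks~\cite{barron,bach}. Relay laws derived from a continuous feedback by other means appear in~\cite{hetel}.

\textbf{Organization:}
Section~\ref{sec:vsc} contains the VSC design condition, its necessity, the lower bounds and the optimal reaching time. Section~\ref{sec:uvc} treats the UVC and a convex problem that optimizes both controllers. Section~\ref{sec:ex} works out two examples, and Section~\ref{sec:end} concludes.

\textbf{Notation:}
$\mathbb{N}_{\leq N}=\{1,\ldots,N\}$, $e_j$ is a coordinate vector, and $\|\cdot\|$ is the Euclidean or spectral norm. $\Sph$ is the unit sphere of $\Rr^n$ and $\mu$ its uniform probability measure. The set-valued sign $\Sgn$ acts entrywise, with $\Sgn(0)=[-1,1]$. A form is a homogeneous polynomial. The vector $z_k(\sigma)$ lists the $D_k=\binom{n+k-1}{k}$ monomials $\sqrt{k!/\alpha!}\,\sigma^\alpha$ of degree $k$. Thus $z_1(\sigma)=\sigma$ and $\|z_k(\sigma)\|=\|\sigma\|^k$.

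\section{Lossless Variable Structure Control Design}
\label{sec:vsc}

Let $n\geq2$, and let the plant be
\begin{align}\label{eq:plant}
\dot\sigma=B(t)u+f(t),\qquad\sigma\in\Rr^n,\ u\in\Rr^m,
\end{align}
where $B(t)\in\mathcal B=\mathrm{co}\{B_i\}_{i\in\mathbb N_{\leq N}}$ and $\|f(t)\|\leq\delta$. Both functions are measurable and unknown. The setting of~\cite{coutinho} has constant $B$ and $\delta=0$. All our impossibility results use only constant $B$ and $f$. The control law is
\begin{align}\label{eq:vsc}
u=K\sgn(S\sigma),\qquad K\in\Rr^{m\times r},\ S\in\Rr^{r\times n},
\end{align}
where $r$ is the number of relays. The classical law has $S=I$.

\begin{definition}\label{def:sol}
A closed-loop solution is a locally absolutely continuous function with $\dot\sigma=BKv+f$ and $v\in\Sgn(S\sigma)$ almost everywhere.
\end{definition}

This class contains all Filippov solutions, which exist for all $t\geq0$ because the right-hand side is bounded.

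\begin{problem}\label{prob:vsc}
Find $K$ and $S$ that make the origin of~\eqref{eq:plant}--\eqref{eq:vsc} globally finite-time stable for all admissible $B(\cdot)$ and $f(\cdot)$.
\end{problem}

\begin{remark}\label{rem:rank}
If a robustly stabilizing law takes its values in the range of a matrix $K$, then $\mathrm{rank}\,BK=n$ for all $B\in\mathcal B$. Otherwise $p^\top BK=0$ for some $p\neq0$ and $B\in\mathcal B$, and $p^\top\sigma$ is constant for this $B$ and $f=0$.
\end{remark}

Put $\underline b=\min\{\|B^\top p\|:B\in\mathcal B,\ p\in\Sph\}$ and $\bar b=\max_i\|B_i\|$. The minimax theorem gives
\begin{align}\label{eq:minimax}
\max_{\|u\|\leq1}\min_{B\in\mathcal B}p^\top Bu=\min_{B\in\mathcal B}\|B^\top p\|.
\end{align}
We define the condition number of $\mathcal B$ by
\begin{align*}
\kappa(\mathcal B)=\sup_{p\in\Sph}\inf_u\Big\{\max_i\|B_iu\|:\ p^\top B_iu\geq1\ \ \forall i\Big\}.
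\end{align*}
By~\eqref{eq:minimax}, it is finite exactly when all $B\in\mathcal B$ have rank $n$, and then $1\leq\kappa(\mathcal B)\leq\bar b/\underline b$. It equals $1$ for a known matrix of rank $n$.

\subsection{The hierarchy of VSC design conditions}

Fix an order $\ell\geq1$ and put $d=2\ell-1$. The variables are $\gamma\in\Rr$, $Z\in\Rr^{m\times D_d}$ and symmetric matrices $Q_i$ of size $D_\ell$. The conditions are, for $i\in\mathbb N_{\leq N}$,
\begin{align}\label{eq:lmi}
Q_i\geq\gamma I,\quad \sigma^\top B_iZz_d(\sigma)\equiv-z_\ell(\sigma)^\top Q_iz_\ell(\sigma).
\end{align}
Matching coefficients turns the identity into linear equations, so~\eqref{eq:lmi} is an LMI problem. It states that each form $-\sigma^\top B_iZz_d(\sigma)-\gamma\|\sigma\|^{2\ell}$ is SOS. We call the order $\ell$ \emph{feasible} if~\eqref{eq:lmi} has a solution with $\gamma>0$. Scaling that solution makes $\gamma$ as large as desired.

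\begin{remark}
Order one is feasible exactly when~\eqref{eq:old} is, and this is equivalent to feasibility of~\cite[Theorem~1]{coutinho}. Indeed, the LMIs of that theorem are $W>0$, $R>0$ and
\begin{align*}
\begin{bmatrix}B_iZ+Z^\top B_i^\top+R&\ W-X+\xi Z^\top B_i^\top\\W-X+\xi B_iZ&-2\xi X\end{bmatrix}<0,
\end{align*}
with $W,X$ diagonal and $\xi>0$ given. They imply~\eqref{eq:old}. Conversely, take $W=X=I$. The Schur complement is $B_iZ+Z^\top B_i^\top+R+\frac\xi2Z^\top B_i^\top B_iZ$, which is negative definite for a small multiple of a solution of~\eqref{eq:old} and small $R$.
\end{remark}

To obtain a relay law from~\eqref{eq:lmi}, we use a bank of relays that reproduces $z_d$ and does not depend on the plant.

\begin{lemma}\label{lem:relay}
Let $d$ be odd and $0<\eta\leq1$. Put
\begin{align*}
M=\mathrm e\Big(1+\frac dn\Big),\quad L=\frac{13nM^n}\eta,\quad r=\lceil5nL^2\ln L\rceil.
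\end{align*}
There are $S\in\Rr^{r\times n}$ and $H\in\Rr^{D_d\times r}$ such that
\begin{align}\label{eq:relay}
\|CHv-Cz_d(p)\|\leq\eta\max_{c\in\Sph}\|Cz_d(c)\|
\end{align}
for all $p\in\Sph$, $v\in\Sgn(Sp)$ and all matrices $C$ with $D_d$ columns.
\end{lemma}

\begin{pf}
We use standard facts on spherical harmonics~\cite{groemer}. On $\Sph$, the forms of degree $d$ are spanned by the harmonics of degrees $1,3,\ldots,d$. Let the vector $Y$ list a $\mu$-orthonormal basis of these harmonics. Then $z_d=FY$ on $\Sph$ for a constant matrix $F$, and $\|Y(s)\|^2=D_d\leq M^n$ by the addition theorem. The Funk--Hecke formula gives
\begin{align*}
\int Y(s)\,\sgn(s^\top p)\,d\mu(s)=\Lambda Y(p),
\end{align*}
where $\Lambda$ is diagonal and its entry for degree $k$ satisfies
\begin{align*}
|\lambda_k|=\frac1\pi\int_0^1x^{n/2-1}(1-x)^{k/2-1}dx.
\end{align*}
For $x\leq n/(n+k)$ we have $(1-x)^{k/2-1}\geq(1+n/k)^{-k/2}\geq\mathrm e^{-n/2}$. Integrating over this range gives $|\lambda_k|\geq\frac2{\pi n}M^{-n/2}$. Hence $g=\Lambda^{-1}Y$ satisfies $\|g(s)\|\leq G:=\frac{\pi n}2M^n$ and
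\begin{align}\label{eq:rep}
Y(p)=\int g(s)\,\sgn(s^\top p)\,d\mu(s).
\end{align}

Draw $s_1,\ldots,s_r$ independently from $\mu$. Let $h=1/(\sqrt nL)$, and take an $h$-net of $\Sph$ with at most $(3/h)^n\leq L^{2n}$ points. For a net point $c$, the band $\{s:|s^\top c|\leq h\}$ has measure at most $\sqrt nh=1/L$. By Hoeffding's inequality, it contains at most $2r/L$ of the $s_j$, except with probability $\mathrm e^{-2r/L^2}$. Next, the variable
\begin{align*}
\Big\|\frac1r\sum_jg(s_j)\,\sgn(s_j^\top c)-Y(c)\Big\|
\end{align*}
has mean at most $G/\sqrt r\leq G/L$, and changing one $s_j$ changes it by at most $2G/r$. By the bounded differences inequality~\cite{mcdiarmid}, it is at most $2G/L$, except with probability $\mathrm e^{-r/(2L^2)}$. The total failure probability over the net is at most $2L^{2n}L^{-5n/2}<1/2$. Fix a successful draw, and let $S$ have rows $s_j^\top$.

Given $p$ and $v$, choose a net point $c$ with $\|p-c\|\leq h$. Outside the band of $c$, the numbers $s^\top p$ and $s^\top c$ have the same nonzero sign. Thus~\eqref{eq:rep} gives $\|Y(p)-Y(c)\|\leq2G/L$, and replacing $\sgn(s_j^\top c)$ by $v_j$ changes the average by at most $4G/L$. Therefore
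\begin{align*}
\Big\|\frac1r\sum_jg(s_j)v_j-Y(p)\Big\|\leq\frac{8G}L\leq\eta.
\end{align*}
Set $H=\frac1rF[g(s_1)\ \cdots\ g(s_r)]$. Then~\eqref{eq:relay} follows from $\|CF\|^2\leq\mathrm{tr}(CFF^\top C^\top)=\int\|Cz_d\|^2d\mu$.
\end{pf}

We can now state the design condition.

\begin{theorem}\label{thm:suff}
Let~\eqref{eq:lmi} hold with $\gamma>\delta$, and put $\beta=\max_{i,\,c\in\Sph}\|B_iZz_d(c)\|$. Take $0<\eta<(\gamma-\delta)/\beta$, and let $S,H$ be given by Lemma~\ref{lem:relay}. Then $S$ and $K=ZH$ solve Problem~\ref{prob:vsc}, with reaching time
\begin{align*}
t_{\mathrm{vsc}}\leq\frac{\|\sigma(0)\|}{\gamma-\eta\beta-\delta}.
\end{align*}
If $\ell=1$, then $S=I$ and $K=Z$ also solve it, with $t_{\mathrm{vsc}}\leq\|\sigma(0)\|_1/(\gamma-\delta)$.
\end{theorem}

\begin{pf}
By~\eqref{eq:lmi} and convexity, $p^\top BZz_d(p)\leq-\gamma$ for $p\in\Sph$ and $B\in\mathcal B$. In particular, $\beta\geq\gamma$ and $\eta<1$. Apply~\eqref{eq:relay} with $C=B(t)Z$ and $p=\sigma/\|\sigma\|$. At almost every time with $\sigma\neq0$,
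\begin{align*}
\frac d{dt}\|\sigma\|=p^\top(BZHv+f)\leq-(\gamma-\eta\beta-\delta).
\end{align*}
If an absolutely continuous $V\geq0$ has $\dot V\leq-a<0$ almost everywhere on $\{V>0\}$, then $V(t)\leq\max\{0,V(0)-at\}$. This proves stability and the first bound.

Now let $\ell=1$, $S=I$ and $K=Z$. Since $\dot\sigma_j=0$ almost everywhere on $\{\sigma_j=0\}$, we have almost everywhere
\begin{align*}
\frac d{dt}\|\sigma\|_1=v^\top\dot\sigma\leq-\gamma\|v\|^2+\delta\|v\|.
\end{align*}
For $\sigma\neq0$ we have $\|v\|\geq1$, so the right-hand side is at most $-(\gamma-\delta)$.
\end{pf}

\subsection{Necessity of the design conditions}

The main result shows that the hierarchy loses no plant, and bounds the order at which it succeeds.

\begin{theorem}\label{thm:nec}
For any $\delta\geq0$, the following are equivalent:
\begin{itemize}
\item[(i)] every $B\in\mathcal B$ has rank $n$;
\item[(ii)] some order of~\eqref{eq:lmi} is feasible;
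\item[(iii)] Problem~\ref{prob:vsc} has a solution.
\end{itemize}
If $\kappa(\mathcal B)\leq\kappa<\infty$, then every order $\ell$ with
\begin{align}\label{eq:order}
\ell(\ell+n)>(n^2-1)(\kappa^2-1)
\end{align}
is feasible, in particular $\ell=\lceil n\kappa\rceil$. Moreover, Problem~\ref{prob:vsc} then has a solution with $r\leq(60\kappa)^{2n+3}$.
\end{theorem}

These bounds do not involve $m$ or $N$. The proof averages inputs that work in single directions against the following kernel.

\begin{lemma}\label{lem:kernel}
For each $\ell\geq1$, there are $y\in(0,1)$ and forms $q_c$ of degree $\ell-1$, continuous in $c\in\Sph$, such that
\begin{align}
&\int q_c(\sigma)^2d\mu(c)=\|\sigma\|^{2\ell-2},\label{eq:k1}\\
&\int(c^\top\sigma)^2q_c(\sigma)^2d\mu(c)=(1-y)\|\sigma\|^{2\ell},\label{eq:k2}\\
&\frac{1-y}y\geq\frac{\ell(\ell+n)}{n^2-1}.\label{eq:k3}
\end{align}
\end{lemma}

\begin{pf}
For $p\in\Sph$, the variable $x=c^\top p$ has density proportional to $(1-x^2)^{(n-3)/2}$. Let $P$ be the orthogonal polynomial of degree $\ell+1$ for this density. It has the parity of $\ell+1$, its zeros $x_j$ are simple and lie in $(-1,1)$, and~\cite{szego}
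\begin{align}\label{eq:ode}
(1-x^2)P''-(n-1)xP'+\chi P=0,
\end{align}
where $\chi=(\ell+1)(\ell+n-1)$. Let $x_*>0$ be the largest zero, and put $y=1-x_*^2$.

Let $q$ be the polynomial $P(x)/(x^2-x_*^2)$, scaled so that $q^2$ has mean $1$. Since $P$ is orthogonal to $q$, the mean of $x^2q^2$ is $x_*^2$. By parity, $q_c(\sigma)=\|\sigma\|^{\ell-1}q(c^\top\sigma/\|\sigma\|)$ is a form. It satisfies~\eqref{eq:k1} and~\eqref{eq:k2}.

For~\eqref{eq:k3} we use the classical Euler--Rayleigh method. Evaluating~\eqref{eq:ode} and its derivative at $x=1$ gives
\begin{align*}
\frac{P'(1)}{P(1)}=\frac\chi{n-1},\qquad\frac{P''(1)}{P'(1)}=\frac{\chi-n+1}{n+1}.
\end{align*}
The sums $A_k=\sum_j(1-x_j)^{-k}$ satisfy $A_1=P'(1)/P(1)$ and $A_2=A_1^2-P''(1)/P(1)$. Hence
\begin{align*}
\frac{A_2}{A_1}=\frac\chi{n-1}-\frac{\chi-n+1}{n+1}=1+\frac{2\ell(\ell+n)}{n^2-1}.
\end{align*}
Put $y_j=1-x_j^2\geq y$. The zeros are symmetric, so $A_1=\sum_jy_j^{-1}$ and $A_2=\sum_j(2y_j^{-1}-1)y_j^{-1}$. Thus $A_2/A_1\leq2/y-1$, which gives~\eqref{eq:k3}.
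\end{pf}

\begin{lemma}\label{lem:sos}
Let $u:\Sph\to\Rr^m$ be bounded and measurable. Suppose that, for all $c$ and $i$,
\begin{align*}
c^\top B_iu(c)\geq a,\qquad\|(I-cc^\top)B_iu(c)\|\leq\tau.
\end{align*}
Define $Z$ by
\begin{align}\label{eq:Z}
Zz_d(\sigma)=-\int u(c)\,(c^\top\sigma)\,q_c(\sigma)^2d\mu(c).
\end{align}
Then~\eqref{eq:lmi} holds for suitable $Q_i$ with
\begin{align}\label{eq:gamma}
\gamma=a(1-y)-\tau\sqrt{y(1-y)}.
\end{align}
\end{lemma}

\begin{pf}
Write $x=c^\top\sigma$ and $\theta=\sqrt{y/(1-y)}$. Splitting $B_iu(c)$ along $c$ and its orthogonal complement gives
\begin{align*}
x\,\sigma^\top B_iu(c)\geq ax^2-\tau|x|\sqrt{\|\sigma\|^2-x^2}.
\end{align*}
Therefore the quadratic form in $\sigma$
\begin{align*}
x\,\sigma^\top B_iu(c)-ax^2+\frac\tau2\Big(\theta x^2+\frac{\|\sigma\|^2-x^2}\theta\Big)
\end{align*}
is nonnegative, and hence SOS. Multiply it by $q_c(\sigma)^2$ and integrate over $c$. The result is SOS, because the SOS forms of degree $2\ell$ are a closed convex cone. By~\eqref{eq:k1} and~\eqref{eq:k2}, it equals $-\sigma^\top B_iZz_d(\sigma)-\gamma\|\sigma\|^{2\ell}$.
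\end{pf}

\noindent\textbf{Proof of Theorem~\ref{thm:nec}.}
Theorem~\ref{thm:suff} and scaling give (ii)$\Rightarrow$(iii), and Remark~\ref{rem:rank} gives (iii)$\Rightarrow$(i).

Assume (i), and let $\kappa(\mathcal B)\leq\kappa<\kappa'$. For each $c\in\Sph$, some $u$ satisfies $c^\top B_iu>1$ and $\|B_iu\|<\kappa'$ for all $i$. The same $u$ works near $c$. By compactness, there is a measurable choice $u(c)$ with finitely many values. Lemma~\ref{lem:sos} applies with $a=1$ and $\tau^2=\kappa'^2-1$, and it gives $\gamma>0$ when $(1-y)/y>\tau^2$. By~\eqref{eq:k3} and~\eqref{eq:order}, this holds for $\kappa'$ close to $\kappa$. This proves (ii) and the bound on the order.

To count relays, take $\kappa'^2=1+\kappa^2$ and $\ell=\lceil2n\kappa\rceil$. Then $\tau=\kappa$ and $y/(1-y)\leq1/(4\kappa^2)$, so~\eqref{eq:gamma} gives $\gamma\geq(1-y)/2\geq2/5$. By~\eqref{eq:Z} and~\eqref{eq:k1}, $\beta\leq\kappa'\leq\sqrt2\kappa$. Thus $\eta=1/(4\kappa)$ satisfies $\eta\beta<\gamma$, and Theorem~\ref{thm:suff} applies with this $\eta$ after scaling $Z$.

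Since $d\leq4n\kappa+1$, we have $M\leq15\kappa$ and $L\leq52n\kappa(15\kappa)^n\leq(30\kappa)^{n+1}$. Hence $\ln L\leq4\kappa(n+1)$ and
\begin{align*}
r\leq1+20n(n+1)\kappa(30\kappa)^{2n+2}\leq(60\kappa)^{2n+3}.
\end{align*}
The proof is complete.

\subsection{Lower bounds on the order and the number of relays}

The next theorem shows that, for large $\kappa$, the order in Theorem~\ref{thm:nec} is optimal up to an absolute constant.

\begin{theorem}\label{thm:low}
For every $n\geq2$ and $\kappa>5$, there are $m$ and a polytope $\mathcal B\subset\Rr^{n\times m}$ with $\kappa(\mathcal B)\leq\kappa$ and the following property. Any matrix $K$ with $\mathrm{rank}\,BK=n$ for all $B\in\mathcal B$ has rank at least $(\kappa/5)^{n-1}$. Consequently, every solution of Problem~\ref{prob:vsc} has $r\geq(\kappa/5)^{n-1}$, and every feasible order satisfies
\begin{align}\label{eq:low}
\ell\geq(n-1)(\kappa-14)/28.
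\end{align}
For $\kappa\geq28$, the last bound is at least $n\kappa/112$.
\end{theorem}

\begin{pf}
Let $\tau=4\kappa/5$. Choose a polytope $\mathcal P\subset\Rr^n$ lying between the centered balls of radii $\tau$ and $0.9\kappa$. Let $c_1,\ldots,c_m$ be an $h$-net of $\Sph$, and put $\Pi_j=I-c_jc_j^\top$. Let $\mathcal B$ consist of the matrices whose $j$th column lies in $c_j+\Pi_j\mathcal P$ for each $j$.

All columns have norm at most $\kappa_1=\sqrt{1+0.81\kappa^2}<\kappa$. If $\|p-c_j\|\leq h$, then $p^\top Be_j\geq1-h\kappa_1$. So $\kappa(\mathcal B)\leq\kappa_1/(1-h\kappa_1)\leq\kappa$ for small $h$.

For $c,p\in\Sph$, let $\rho(c,p)=\sqrt{1-(c^\top p)^2}$. It equals $\|cc^\top-pp^\top\|$, so it obeys the triangle inequality. For $0<s\leq1$,
\begin{align}\label{eq:cap}
\mu\{c:\rho(c,p)<s\}\leq s^{n-1}.
\end{align}
Indeed, $\rho^2$ has density proportional to $x^{(n-3)/2}(1-x)^{-1/2}$, and~\eqref{eq:cap} follows by rescaling the integral over $[0,s^2]$ to $[0,1]$. Take a maximal family $p_1,\ldots,p_J$ with pairwise distances $\rho\geq4/\tau$. The sets $\{c:\rho(c,p_k)<4/\tau\}$ cover $\Sph$, so $J\geq(\tau/4)^{n-1}=(\kappa/5)^{n-1}$.

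Let $K$ be as in the statement. Apply~\eqref{eq:minimax} to $\mathcal BK$. For each $k$, it gives $u^k$ in the range of $K$ with $\|u^k\|_1=1$ and $p_k^\top Bu^k>0$ on $\mathcal B$. Choose the matrix $B$ with columns
\begin{align*}
c_j-\tau\,\sgn(u_j^k)\,\Pi_jp_k/\|\Pi_jp_k\|,
\end{align*}
omitting the second term if $\Pi_jp_k=0$. This yields
\begin{align*}
\tau\sum_j|u_j^k|\,\rho(c_j,p_k)<\sum_ju_j^kc_j^\top p_k\leq1.
\end{align*}
Hence the set $I_k=\{j:\rho(c_j,p_k)<2/\tau\}$ carries a mass $w_k=\sum_{j\in I_k}|u^k_j|>1/2$. The sets $I_k$ are disjoint.

Suppose that $\sum_ka_ku^k=0$. For $j\in I_k$ we have $|a_ku_j^k|\leq\sum_{l\neq k}|a_lu_j^l|$. Summing over $j\in I_k$ and over $k$ gives
\begin{align*}
\sum_k|a_k|w_k\leq\sum_l|a_l|(1-w_l),
\end{align*}
so all $a_k$ vanish. Thus $\mathrm{rank}\,K\geq J$.

The bound on $r$ follows from Remark~\ref{rem:rank}. If order $\ell$ is feasible, then $BZ$ has rank $n$ on $\mathcal B$. Therefore
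\begin{align*}
(\kappa/5)^{n-1}\leq D_d\leq\Big(\mathrm e\Big(1+\frac d{n-1}\Big)\Big)^{n-1}.
\end{align*}
Since $5\mathrm e<14$ and $d<2\ell$, this gives~\eqref{eq:low}.
\end{pf}

\subsection{Plants for which $n$ relays are enough}

We say that $\mathcal B$ has independent rows if it is a product of $n$ polytopes, one for each row. Interval matrices are an example. The next result combines Utkin's hierarchy of controls~\cite{utkin} with a row exchange argument from the theory of interval matrices and $P$-matrices~\cite{rohn,johnson}.

\begin{theorem}\label{thm:n}
Let $n=2$, or let $\mathcal B$ have independent rows. Then Problem~\ref{prob:vsc} has a solution with $S=I$ if and only if some $K_0\in\Rr^{m\times n}$ satisfies $\det BK_0\neq0$ on $\mathcal B$. For $m=n$, this means that all $B\in\mathcal B$ are nonsingular.
\end{theorem}

\begin{pf}
Necessity follows from Remark~\ref{rem:rank}. For sufficiency, we first find $K_1$ such that all leading principal minors of $BK_1$ are positive on $\mathcal B$. Note that $\det BK_0$ has constant sign.

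With independent rows, take $K_1=K_0(B_1K_0)^{-1}$, so that $\det BK_1>0$ on $\mathcal B$. Replace the last $n-k$ rows of $B$ by those of $B_1$. The new matrix $B'$ lies in $\mathcal B$, and $\det B'K_1$ is the $k$th leading minor of $BK_1$. For $n=2$, \eqref{eq:minimax} gives $w$ with $e_1^\top BK_0w>0$ on $\mathcal B$. Take $K_1=K_0[w\ \ w']$, with $w'$ chosen to make $\det BK_1$ positive.

Factor $BK_1=\Gamma U$, with $\Gamma$ unit lower triangular and $U$ upper triangular. The factors are continuous in $B$, and $U_{kk}>0$. By compactness, we can choose $g_n,\ldots,g_1>0$ in turn so that, on $\mathcal B$,
\begin{align*}
U_{kk}g_k\geq1+\sum_{j>k}|U_{kj}|g_j+\delta\|\Gamma^{-1}\|.
\end{align*}
For $K=-K_1\mathrm{diag}(g)$, the closed loop satisfies
\begin{align*}
\Gamma^{-1}\dot\sigma=-U\mathrm{diag}(g)v+\Gamma^{-1}f.
\end{align*}
Put $t_0=0$, and suppose that $\sigma_1,\ldots,\sigma_{k-1}$ vanish for $t\geq t_{k-1}$. The left side of row $k$ is then $\dot\sigma_k$, so $\frac d{dt}|\sigma_k|\leq-1$ almost everywhere while $\sigma_k\neq0$. Hence $\sigma_k$ vanishes for $t\geq t_k=t_{k-1}+|\sigma_k(t_{k-1})|$. Since $\dot\sigma$ is bounded, both $t_n$ and $\sup_t\|\sigma(t)\|$ are at most a constant times $\|\sigma(0)\|$.
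\end{pf}

\subsection{Optimal reaching time of VSC}

Without an input bound, scaling $K$ makes the reaching time arbitrarily small. We therefore impose $\|u\|\leq1$; other radii are absorbed into $\mathcal B$. We also assume $\delta<\underline b$. Otherwise, for some $p\in\Sph$ and some constant $B$ and $f$, no admissible input makes $p^\top\sigma$ decrease.

For constant $B$ and $f$, let $\mathcal W_{B,f}=\{Bu+f:\|u\|\leq1\}$. Averaging the input shows that the origin is reachable from $\sigma$ at time $t$ exactly when $-\sigma\in t\mathcal W_{B,f}$. Let $\mathcal W$ be the intersection of these sets over $B\in\mathcal B$ and $\|f\|\leq\delta$. It is compact, convex and symmetric, and it contains the ball of radius $\underline b-\delta$. The norm
\begin{align*}
T^*(\sigma)=\min\{t\geq0:\sigma\in t\mathcal W\}
\end{align*}
is thus the supremum over $(B,f)$ of the minimum times. No controller can guarantee a smaller reaching time, even if it is told $B$ and $f$. Note also that
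\begin{align}\label{eq:support}
\max_{w\in\mathcal W}p^\top w\leq\min_{B\in\mathcal B}\|B^\top p\|-\delta\|p\|.
\end{align}
In particular, $\max_{\|\sigma\|\leq1}T^*(\sigma)=1/(\underline b-\delta)$.

\begin{theorem}\label{thm:time}
Let $\delta<\underline b$ and $\varepsilon>0$. Problem~\ref{prob:vsc} has a solution such that $\|Kv\|\leq1$ whenever $v\in\Sgn(S\sigma)$ and $\sigma\neq0$, and
\begin{align*}
t_{\mathrm{vsc}}\leq(1+\varepsilon)\,T^*(\sigma(0))
\end{align*}
for every initial state and all admissible $B(\cdot)$ and $f(\cdot)$.
\end{theorem}

\begin{pf}
Choose a norm $V$, continuously differentiable away from the origin, with $T^*\leq V\leq(1+\varepsilon/2)T^*$. For $c\in\Sph$, put $p=\nabla V(c)$. Then $p^\top c=V(c)\geq T^*(c)$ and $c/T^*(c)\in\mathcal W$, so the left side of~\eqref{eq:support} is at least $1$. By~\eqref{eq:minimax}, some $u$ with $\|u\|\leq1$ has $p^\top B_iu+\delta\|p\|\leq-1$ for all $i$.

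Let $\vartheta=(1+\varepsilon/2)/(1+\varepsilon)<1$. The sets
\begin{align*}
\mathcal U(c)=\big\{u:\|u\|<1,\ p^\top B_iu+\delta\|p\|<-\vartheta\ \ \forall i\big\}
\end{align*}
are then nonempty and convex. Their graph is open in $\Sph\times\Rr^m$, and $\mathcal U(-c)=-\mathcal U(c)$. A partition of unity gives a continuous selection, and its odd part $\psi$ is again a selection. By compactness, there is $h>0$ such that $\|u-\psi(c)\|\leq2h$ implies $u\in\mathcal U(c)$.

Approximate $\psi$ within $h$ by a polynomial map, and keep the odd part of that map. Multiplying its terms by powers of $\|c\|^2$ puts it in the form $Zz_d(c)$ with $d$ odd. Lemma~\ref{lem:relay}, with $C=Z$ and small $\eta$, gives $S$ and $K=ZH$ with $Kv\in\mathcal U(c)$ for all $v\in\Sgn(Sc)$. Since $\nabla V$ is homogeneous of degree zero, $\dot V\leq-\vartheta$ almost everywhere while $\sigma\neq0$. Hence $t_{\mathrm{vsc}}\leq V(\sigma(0))/\vartheta\leq(1+\varepsilon)T^*(\sigma(0))$.
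\end{pf}

By convexity, the Filippov equivalent control at the origin also has norm at most one.

\section{Lossless Unit Vector Control Design}
\label{sec:uvc}

A solution of~\eqref{eq:lmi} can also be applied without relays, through the law
\begin{align}\label{eq:uvc}
u=Zz_d\Big(\frac\sigma{\|\sigma\|}\Big),\qquad d=2\ell-1,
\end{align}
with solutions in the Filippov sense. For $\ell=1$, this is the UVC of~\cite{coutinho,geromel}.

\begin{problem}\label{prob:uvc}
Find $\ell$ and $Z$ that make the origin of~\eqref{eq:plant}, \eqref{eq:uvc} globally finite-time stable for all admissible $B(\cdot)$ and $f(\cdot)$.
\end{problem}

\subsection{The UVC design condition}

\begin{theorem}\label{thm:uvc}
If~\eqref{eq:lmi} holds with $\gamma>\delta$, then $Z$ solves Problem~\ref{prob:uvc}, with $t_{\mathrm{uvc}}\leq\|\sigma(0)\|/(\gamma-\delta)$. Problem~\ref{prob:uvc} is solvable if and only if all $B\in\mathcal B$ have rank $n$. If $\kappa(\mathcal B)\leq\kappa$, any order satisfying~\eqref{eq:order} can be used. For the polytopes of Theorem~\ref{thm:low}, every solution of Problem~\ref{prob:uvc} satisfies~\eqref{eq:low}.
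\end{theorem}

\begin{pf}
With $p=\sigma/\|\sigma\|$, we have $\frac d{dt}\|\sigma\|=p^\top(BZz_d(p)+f)\leq-(\gamma-\delta)$. This proves the first claim. The next two follow from Theorem~\ref{thm:nec} and Remark~\ref{rem:rank}. That remark also shows that any stabilizing $Z$ has $\mathrm{rank}\,BZ=n$ on $\mathcal B$, which is all that the proof of~\eqref{eq:low} uses.
\end{pf}

\subsection{Convex optimization of the reaching time}

To impose $\|u\|\leq1$, let $w\in\Rr^m$ be an auxiliary indeterminate and put $\zeta=(z_\ell(\sigma),\,w\otimes z_{\ell-1}(\sigma))$. We require a matrix $R\geq0$ with
\begin{align}\label{eq:input}
\|\sigma\|^{2\ell}+2w^\top Zz_d(\sigma)+\|w\|^2\|\sigma\|^{2\ell-2}\equiv\zeta^\top R\zeta.
\end{align}
This is again an LMI constraint. Taking $\sigma\in\Sph$ and $w=-Zz_d(\sigma)$ shows that it implies $\|Zz_d(\sigma)\|\leq1$. The design problem is
\begin{align}\label{eq:sdp}
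\gamma_\ell=\sup\{\gamma:\ \eqref{eq:lmi},\ \eqref{eq:input},\ R\geq0\}.
\end{align}

\begin{theorem}\label{thm:sdp}
Let $\delta<\underline b$. For every $\ell\geq1$,
\begin{align*}
\underline b-2n\bar b/\ell\leq\gamma_\ell\leq\underline b.
\end{align*}
Hence the optimized bound $1/(\gamma_\ell-\delta)$ on the reaching time from the unit ball tends, as $\ell\to\infty$, to $1/(\underline b-\delta)$, the optimum over all controllers with $\|u\|\leq1$.
\end{theorem}

\begin{pf}
Any feasible point satisfies $\gamma\leq-p^\top BZz_d(p)\leq\|B^\top p\|$ for $p\in\Sph$ and $B\in\mathcal B$. So $\gamma_\ell\leq\underline b$.

Let $0<a<\underline b$. By~\eqref{eq:minimax} and compactness, there is a measurable $u(c)$ with finitely many values such that $\|u(c)\|\leq1$ and $c^\top B_iu(c)\geq a$. Apply Lemma~\ref{lem:sos} with $\tau=\bar b$. Since $\sqrt y\leq n/\ell$ by~\eqref{eq:k3}, it gives $\gamma\geq a-2n\bar b/\ell$. For this $Z$, \eqref{eq:k1} and~\eqref{eq:k2} show that the left side of~\eqref{eq:input} equals
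\begin{align*}
&y\|\sigma\|^{2\ell}+\int q_c(\sigma)^2\big(c^\top\sigma-w^\top u(c)\big)^2d\mu(c)\\
&\quad+\int q_c(\sigma)^2\,w^\top\big(I-u(c)u(c)^\top\big)w\,d\mu(c).
\end{align*}
Each term is a positive semidefinite quadratic form in $\zeta$, so~\eqref{eq:input} holds. Now let $a\to\underline b$.
\end{pf}

\begin{remark}
Problem~\eqref{eq:sdp} also designs VSCs. By~\eqref{eq:relay}, the gain $K=ZH/(1+\eta)$ meets the input bound for $\sigma\neq0$. It gives $\frac d{dt}\|\sigma\|\leq\delta-(\gamma-\eta\bar b)/(1+\eta)$, which tends to the UVC rate as $\eta\to0$.
\end{remark}

\section{Illustrative Results}
\label{sec:ex}

We take the two models used in~\cite{coutinho}, normalize them, and make every entry uncertain:
\begin{align*}
\mathcal B=\{\Psi+\Delta:\ |\Delta_{jk}|\leq\nu\},\qquad\delta=0.
\end{align*}
Both examples are solved in closed form, using
\begin{align}\label{eq:interval}
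\min_{B\in\mathcal B}p^\top Bu=p^\top\Psi u-\nu\|p\|_1\|u\|_1.
\end{align}
In both, the columns of $\Psi$ list the vectors of $\{\pm1\}^n$ up to sign. So each signed permutation matrix $\Omega$ satisfies $\Omega\Psi=\Psi\Omega'$ for a signed permutation matrix $\Omega'$, and $\Omega^\top\mathcal B\,\Omega'=\mathcal B$. Moreover, $\|\Psi^\top p\|_\infty=\|p\|_1$. Taking $u=\pm e_j$ in~\eqref{eq:interval} then shows that the rank condition holds for $\nu<1$. It fails for $\nu\geq1$, since then $0\in\mathcal B$.

\subsection{Example 1: Planar visual servoing}

For a camera angle of $\pi/4$, the scaled nominal matrix is
\begin{align*}
\Psi=\begin{bmatrix}1&1\\-1&1\end{bmatrix}.
\end{align*}
If $Z$ solves~\eqref{eq:old}, so does $\Omega'Z\Omega^\top$. After averaging over $\Omega$, the matrix $\Psi Z$ is scalar, so $Z$ is a negative multiple of $\Psi^\top$. By~\eqref{eq:interval}, this requires $\|p\|^2>\nu\|p\|_1\|p\|_\infty$ for $p\neq0$. The choice $p=(1,\sqrt2-1)$ shows that the LMIs of~\cite{coutinho,geromel} are infeasible for $\nu\geq2\sqrt2-2\approx0.83$.

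Theorem~\ref{thm:n} covers the whole range $\nu<1$ with the same two relays. Its proof applies with $K_1=I$ and gives, up to scaling, $K=-\mathrm{diag}(g,1)$ for any $g>(1+\nu)/(1-\nu)$.

\subsection{Example 2: Over-actuated underwater vehicle}

After scaling the rows and reordering the four thrusters, the nominal matrix is
\begin{align*}
\Psi=\begin{bmatrix}1&1&1&1\\1&1&-1&-1\\1&-1&1&-1\end{bmatrix}=[\psi_1\ \cdots\ \psi_4].
\end{align*}
Let $\nu\geq2/3$. We have $\psi_k^\top\psi_k=3$ and $|\psi_k^\top\psi_j|=1$ for $j\neq k$. So~\eqref{eq:interval} can be positive at $p=\psi_k$ only if $|u_k|>\sum_{j\neq k}|u_j|$. Four such vectors, one for each $k$, form a strictly diagonally dominant matrix. By Remark~\ref{rem:rank} and~\eqref{eq:minimax}, a stabilizing gain must have rank four. Hence no law $u=K\varphi(\sigma)$ with $K\in\Rr^{4\times3}$ is robustly stabilizing, for any $\varphi$.

Order two, in contrast, is feasible for all $\nu\leq5/6$. Let $Zz_3(\sigma)$ have entries $-(\psi_j^\top\sigma)^3$, and scale $p$ so that $x=\Psi^\top p$ has $\|x\|_\infty=1$. Since $s^4-\nu s^3\geq-27\nu^4/256$, \eqref{eq:interval} gives
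\begin{align*}
-p^\top BZz_3(p)&\geq\sum_j(x_j^4-\nu|x_j|^3)\\
&\geq1-\nu-\tfrac{81}{256}\nu^4>0.
\end{align*}
Nonnegative quartic forms in three variables are SOS~\cite{hilbert}, so~\eqref{eq:lmi} holds for some $\gamma>0$. Thus order two tolerates a gain ratio $(1+\nu)/(1-\nu)=11$ in each entry, whereas the classical laws all fail at ratio $5$. By Theorem~\ref{thm:nec}, higher orders cover every $\nu<1$.

A small relay bank already passes the limit $\nu=2/3$. Let $E$ have the six rows $(e_j\pm e_k)^\top$, $j<k$, and consider the law with $13$ relays
\begin{align*}
u=2\,\sgn(\Psi^\top\sigma)-\Psi^\top\big(5\,\sgn(\sigma)+\tfrac32E^\top\sgn(E\sigma)\big).
\end{align*}
By symmetry, it suffices to examine $\sigma_1\geq\sigma_2\geq\sigma_3\geq0$. This region is the union of two cones. Inside the cone spanned by $(1,0,0)$, $(1,1,0)$, $(2,1,1)$, we have $-u=(22,12,6,-4)$. Inside the cone spanned by $(1,1,1)$, $(1,1,0)$, $(2,1,1)$, we have $-u=(22,12,6,0)$. In each case, $-p^\top\Psi u\geq0.7\|p\|_1\|u\|_1$ at the three generators, and hence on the closed cone. By~\eqref{eq:interval}, $\|\sigma\|$ decreases at a uniform rate along all Filippov solutions when $\nu<0.7$.

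\section{Conclusion}
\label{sec:end}

Allowing additional relays, or a polynomial in the unit vector, turns the sufficient condition of~\cite{coutinho} into a necessary and sufficient LMI hierarchy. For large $\kappa$, its worst-case order is proportional to $n\kappa$. Under a Euclidean input bound that dominates the disturbance, these controller classes approach the optimal worst-case reaching time.

Three questions remain. The exponents $n-1$ and $2n+3$ in the relay bounds do not match. The lower bounds use many inputs and vertices, so square plants may need less. Finally, we have characterized solvability with $S=I$ only for the plants of Theorem~\ref{thm:n}.

\end{document}
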